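# A Short Proof of Strong Convergence for the Subgradient Auxiliary Principle Algorithm under a Corrected Parameter Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof that Anh's subgradient auxiliary principle algorithm converges strongly to the solution of a strongly monotone variational inequality over the solution set of an equilibrium problem in a real Hilbert space. The bifunction is jointly weakly continuous, Lipschitz-type continuous and quasimonotone on its nonempty solution set. The published parameter restrictions do not guarantee convergence, as two examples show. We therefore add one condition, which is weaker than what the original proof uses without stating it. Our proof consists of one completion of a square and one subsequence argument. It has no case distinction and uses no auxiliary lemma on real sequences.

**Keywords** Equilibrium problems · Solution mapping · Subgradient extragradient method · Lipschitz-type condition · Strong convergence

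**Mathematics Subject Classification (2010)** 65K10 · 47J25 · 47J20 · 90C25

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $\to$, $\rightharpoonup$ stand for strong and weak convergence. The bifunction $f:\mathcal H\times\mathcal H\to\mathbb R$ vanishes on the diagonal and is convex and lower semicontinuous in its second variable. The associated equilibrium problem [6] asks for a point of
$$\operatorname{Sol}(C,f)=\{p\in C: f(p,y)\ge 0\ \ \forall y\in C\}.$$

The extragradient method of Quoc et al. [14] treats this problem by solving two strongly convex programs over $C$ at each step. Hieu [10], following an idea of Censor et al. [8], solves the second program over a half-space. Anh [1] enlarges this half-space, shortens the second step and adds a viscosity and steepest descent correction of the type studied by Tian [16]. His main result [1, Theorem 3.3] asserts that the iterates converge strongly to the solution of a variational inequality over $\operatorname{Sol}(C,f)$.

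The proof in [1] first develops the fixed point properties of a solution mapping. It then treats two cases by Maingé's technique [12, 13], according to whether the error is eventually monotone. The shortest arguments we know for results of this kind put the error into a recursion $a_{k+1}\le(1-\alpha_k)a_k+\alpha_kb_k$ and apply a scalar lemma: that of Xu [17], or its refinements by Saejung and Yotkaew [15] and He and Yang [9], which absorb the two cases. See [11, Theorem 2.3] for a typical proof, [2, 3, 7] for general convergence theorems, and [4, Lemma 3.1] for a recent scalar lemma of a similar kind.

This note has two aims. *First*, we give a direct proof that needs none of these results. A single inequality with a single residual replaces the theory of the solution mapping. A single set of indices, at which the error is large and fails to contract, replaces the cases and the scalar lemma.

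*Second*, we correct the statement. Theorem 3.3 of [1] is false as printed, so some further hypothesis is unavoidable. We keep its assumptions $(R_1)$–$(R_3)$ and obtain its full conclusion under one more condition $(R_4)$ on the parameters. This condition follows from two inequalities that the proof in [1] uses tacitly, and it also allows parameters for which that proof breaks down.

Several ingredients are known. The first half of the proof of Lemma 2.1 is the usual extragradient estimate [1, 10, 14], and Lemma 2.2 is Minty's argument. Looking only at indices where the error does not decrease enough is the idea behind [12, 15]. Comparing the residual with $\alpha_k$ is a familiar device for Halpern-type methods, and arguments with a fixed error threshold occur in the analysis of the hybrid steepest descent method [18]. Our contributions are the one-residual form of the estimate, the short way in which these ideas are combined, and the examples.

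Section 2 contains the definitions and two lemmas. The algorithm and the convergence theorem are in Section 3. Section 4 shows that $(R_4)$ cannot be dropped.

## 2 Solution Mappings

In the terminology of [1], the bifunction $f$ is

- *quasimonotone on* $K$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for all $x\in K$, $y\in\mathcal H$;
- *Lipschitz-type continuous* with constants $c_1,c_2>0$ if
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\quad\forall x,y,z\in\mathcal H;$$
- *jointly weakly continuous* on $\mathcal H\times C$ if $x^k\rightharpoonup x$ and $C\ni y^k\rightharpoonup y$ imply $f(x^k,y^k)\to f(x,y)$.

We use the following standard facts [5]. A convex lower semicontinuous function $\phi:\mathcal H\to\mathbb R$ is continuous. On a nonempty closed convex set $D$, the function $\phi+\frac12\|\cdot-x\|^2$ has a unique minimizer $\hat x$. There is $s\in\partial\phi(\hat x)$ such that $x-s-\hat x$ lies in the normal cone $N_D(\hat x)$, and consequently
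$$\langle x-\hat x,t-\hat x\rangle\le\phi(t)-\phi(\hat x),\quad\forall t\in D.\tag{2.1}$$

Given $x\in\mathcal H$ and $\xi,\theta,\nu,\omega>0$, define
$$
\begin{aligned}
y&=\arg\min\{\xi f(x,t)+\tfrac12\|t-x\|^2:t\in C\},\\
H_x&=\{t\in\mathcal H:\langle x-\xi w-y,t-y\rangle\le\theta\|x-y\|^2\},\\
z&=\arg\min\{\nu\xi f(y,t)+\tfrac12\|t-x\|^2:t\in H_x\},\\
h&=(1-\omega)x+\omega z.
\end{aligned}\tag{2.2}
$$
As in [1, Section 2], $w\in\partial f(x,\cdot)(y)$ is a subgradient given by the optimality condition, that is, $x-\xi w-y\in N_C(y)$. Thus $C\subset H_x$. The maps $x\mapsto y$ and $x\mapsto z$ are the solution mappings of [1]. We estimate the averaged point $h$ directly.

**Lemma 2.1** *Let $f$ be Lipschitz-type continuous with constants $c_1,c_2$, and suppose that $m:=2-\omega-2\nu\xi c_2>0$. Put*
$$B=1-2\xi c_2,\qquad \delta=1-\theta-\xi(c_1+c_2)-\frac{\nu B^2}{2m}.$$
*Then every $p\in C$ with $f(y,p)\le0$ satisfies*
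$$\|h-p\|^2\le\|x-p\|^2-2\omega\nu\delta\|x-y\|^2.$$

*Proof* Write $u=x-y$ and $v=x-z$, so that $z-y=u-v$. We use in turn the Lipschitz-type condition, the subgradient inequality for $w$, and $z\in H_x$:
$$
\begin{aligned}
\xi f(y,z)&\ge\xi\langle w,z-y\rangle-\xi c_1\|u\|^2-\xi c_2\|u-v\|^2\\
&\ge\langle u,u-v\rangle-(\theta+\xi c_1)\|u\|^2-\xi c_2\|u-v\|^2\\
&=\Big(\delta+\frac{\nu B^2}{2m}\Big)\|u\|^2-B\langle u,v\rangle-\xi c_2\|v\|^2.
\end{aligned}
$$
Since $p\in H_x$ and $f(y,p)\le0$, inequality (2.1) for $z$ gives $\langle v,z-p\rangle\ge\nu\xi f(y,z)$. As $h=x-\omega v$, we conclude that
$$
\begin{aligned}
\|x-p\|^2-\|h-p\|^2&=\omega(2-\omega)\|v\|^2+2\omega\langle v,z-p\rangle\\
&\ge\omega m\Big\|v-\frac{\nu B}{m}u\Big\|^2+2\omega\nu\delta\|u\|^2.\qquad\square
\end{aligned}
$$

**Lemma 2.2** *If $f$ is quasimonotone on $\operatorname{Sol}(C,f)$ and jointly weakly continuous on $\mathcal H\times C$, then $\operatorname{Sol}(C,f)$ equals the closed convex set $\{p\in C:f(y,p)\le0\ \ \forall y\in C\}$.*

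*Proof* Solutions belong to this set by quasimonotonicity. Conversely, let $p$ belong to it, let $y\in C$, and put $y_t=(1-t)p+ty$ for $0<t<1$. Then
$$0=f(y_t,y_t)\le(1-t)f(y_t,p)+tf(y_t,y)\le tf(y_t,y).$$
Dividing by $t$ and letting $t\to0$ gives $f(p,y)\ge0$. $\square$

## 3 Subgradient Auxiliary Principle Algorithm

Let $G,g:\mathcal H\to\mathcal H$ be Lipschitz continuous with constants $L_G,L_g>0$, and let $G$ be strongly monotone with constant $\beta_G>0$. The assumptions of [1] are the following.

$(R_1)$ $\operatorname{Sol}(C,f)\neq\emptyset$.

$(R_2)$ $f$ is quasimonotone on $\operatorname{Sol}(C,f)$, Lipschitz-type continuous with constants $c_1,c_2$, and jointly weakly continuous on $\mathcal H\times C$.

$(R_3)$ The parameters are positive and satisfy
$$
\begin{cases}
\xi_k<\min\{\frac1{2c_1},\frac1{2c_2}\},\quad \xi_k\to\bar\xi>0,\quad \gamma_k<1-\xi_k(c_1+c_2),\quad \nu<1,\quad\omega<\frac12,\\[3pt]
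\mu<\frac{2\beta_G}{L_G^2},\quad\gamma<\frac{\mu}{L_g}\big(\beta_G-\frac{\mu L_G^2}{2}\big),\quad\gamma L_g<\tau<\mu\beta_G,\\[3pt]
\alpha_k<\min\big\{1,\frac{2(\mu\beta_G-\tau)}{\mu^2L_G^2-\tau^2},\frac1{\tau-\gamma L_g}\big\},\quad\alpha_k\to0,\quad\sum_k\alpha_k=\infty.
\end{cases}
$$

The set in $(R_2)$ is the one specified in [1, Lemma 2.3]; quasimonotonicity on all of $\mathcal H$ is a special case. Under $(R_3)$ we have $m_k:=2-\omega-2\nu\xi_kc_2>\frac12$. The condition that we add is

$(R_4)$ $\delta_k/\alpha_k\to+\infty$, where
$$\delta_k=1-\gamma_k-\xi_k(c_1+c_2)-\frac{\nu(1-2\xi_kc_2)^2}{2m_k}.$$

It holds in particular if $\liminf_k\delta_k>0$.

**Algorithm 1** (Anh [1]) Take $x^0\in\mathcal H$. For $k=0,1,\dots$:

*Step 1.* Compute $y^k,z^k,h^k$ from (2.2) with $x=x^k$, $\xi=\xi_k$ and $\theta=\gamma_k$.

*Step 2.* Put $x^{k+1}=\alpha_k\gamma g(x^k)+(\mathrm{Id}-\alpha_k\mu G)(h^k)$.

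In [1] the iteration stops if $y^k=x^k$ or $z^k=x^k$. We omit these tests, so our result applies in particular to every infinite run of the original algorithm.

**Remark 3.1** Put $A_k=1-2\gamma_k-2\xi_kc_1$ and $B_k=1-2\xi_kc_2$. The proof of [1, Lemma 2.3] discards a term with coefficient $A_k$, which requires $A_k\ge0$. The proof of [1, Theorem 3.3] obtains $\|x^k-y^k\|\to0$ from terms with coefficients $A_k$ and $B_k$, which requires $\liminf_k(A_k+B_k)>0$. Neither inequality follows from $(R_3)$.

Together these two inequalities imply $(R_4)$. Indeed, $m_k=2-\omega-\nu+\nu B_k$ and $0<B_k<1$, so $\nu B_k/m_k\le\nu/(2-\omega)<2/3$ and
$$2\delta_k=A_k+B_k-\frac{\nu B_k^2}{m_k}\ge A_k+\frac{B_k}{3}.$$
Condition $(R_4)$ also allows $A_k<0$, and it allows $A_k+B_k$ to tend to zero slowly.

**Theorem 3.2** *Under $(R_1)$–$(R_4)$ there is exactly one $x^*\in\operatorname{Sol}(C,f)$ such that*
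$$\langle(\mu G-\gamma g)(x^*),x-x^*\rangle\ge0,\quad\forall x\in\operatorname{Sol}(C,f),\tag{3.1}$$
*and the sequences $\{x^k\}$ and $\{y^k\}$ of Algorithm 1 converge strongly to $x^*$.*

*Proof* The map $\mu G-\gamma g$ is Lipschitz continuous and $(\mu\beta_G-\gamma L_g)$-strongly monotone. By Lemma 2.2 the projection $\Pi$ onto $\operatorname{Sol}(C,f)$ is defined. The solutions of (3.1) are the fixed points of $\Pi\circ(\mathrm{Id}-t(\mu G-\gamma g))$, which is a contraction for small $t>0$. Hence $x^*$ exists and is unique. Put
$$q=(\mu G-\gamma g)(x^*),\qquad\sigma=\tau-\gamma L_g>0,\qquad a_k=\|x^k-x^*\|^2.$$

After discarding finitely many indices, we may assume that $\delta_k>0$, $\alpha_k\tau<1$ and $1-2\alpha_k\mu\beta_G+\alpha_k^2\mu^2L_G^2\le(1-\alpha_k\tau)^2$. The last inequality shows that $U_k=\mathrm{Id}-\alpha_k\mu G$ is $(1-\alpha_k\tau)$-Lipschitz continuous. Lemma 2.1, applied with $p=x^*$ and with $p=y^k$, gives
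$$\|h^k-x^*\|^2\le a_k-2\omega\nu\delta_k\|x^k-y^k\|^2,\qquad\|h^k-y^k\|\le\|x^k-y^k\|.\tag{3.2}$$
Therefore
$$
\begin{aligned}
\|x^{k+1}-x^*+\alpha_kq\|&=\|\alpha_k\gamma[g(x^k)-g(x^*)]+U_kh^k-U_kx^*\|\\
&\le(1-\sigma\alpha_k)\|x^k-x^*\|.
\end{aligned}\tag{3.3}
$$
In particular, $\|x^{k+1}-x^*\|\le\max\{\|x^k-x^*\|,\|q\|/\sigma\}$. So $\{x^k\}$ and $\{h^k\}$ are bounded, and Step 2 gives $\|x^{k+1}-h^k\|=O(\alpha_k)$.

Fix $\varepsilon>0$. We claim that
$$a_{k+1}\le\max\{\varepsilon,(1-\sigma\alpha_k)a_k\}\quad\text{for all large }k.\tag{3.4}$$
Suppose that the inequality fails on an infinite set $K$ of indices. For $k\in K$, the square of the right side of (3.3) is at most $(1-\sigma\alpha_k)a_{k+1}$. Expanding the square of the left side, we get
$$2\langle q,x^{k+1}-x^*\rangle\le-\sigma a_{k+1}\le-\sigma\varepsilon.\tag{3.5}$$
For $k\in K$ we also have $a_k-a_{k+1}<\sigma\alpha_ka_k$, so (3.2) yields
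$$2\omega\nu\delta_k\|x^k-y^k\|^2\le a_k-a_{k+1}+O(\alpha_k)\le O(\alpha_k).$$
By $(R_4)$, $x^k-y^k\to0$ along $K$. By the second part of (3.2), $x^{k+1}-y^k\to0$ along $K$ too. Thus, along a subsequence of $K$, the points $x^k$, $y^k$ and $x^{k+1}$ converge weakly to the same $\bar x\in C$. Inequality (2.1) for $y^k$ reads
$$\langle x^k-y^k,t-y^k\rangle\le\xi_k[f(x^k,t)-f(x^k,y^k)],\quad\forall t\in C.\tag{3.6}$$
In the limit it gives $0\le\bar\xi f(\bar x,t)$, so $\bar x\in\operatorname{Sol}(C,f)$. But (3.5) gives $\langle q,\bar x-x^*\rangle<0$, contrary to (3.1). This proves (3.4).

Iterating (3.4) from a large index $N$, we find
$$a_k\le\max\Big\{\varepsilon,\ a_N\prod_{j=N}^{k-1}(1-\sigma\alpha_j)\Big\}.$$
The product tends to zero because $\sum_j\alpha_j=\infty$. Since $\varepsilon$ is arbitrary, $x^k\to x^*$.

Finally, take $t=x^*$ in (3.6). Use the Lipschitz-type condition for the triple $(x^*,x^k,y^k)$, together with $f(x^*,y^k)\ge0$, to obtain
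$$\|y^k-x^*\|^2+\|x^k-y^k\|^2-a_k\le2\xi_k\big[f(x^k,x^*)+f(x^*,x^k)+c_1a_k+c_2\|x^k-y^k\|^2\big].$$
Here $2\xi_kc_2<1$, while $a_k$, $f(x^k,x^*)$ and $f(x^*,x^k)$ tend to zero. Hence $y^k\to x^*$. $\square$

## 4 Examples

This section is not needed for the proof. It shows that Theorem 3.2 fails without $(R_4)$, in two different ways. In both examples $G$ is the identity minus a constant vector, $g=0$, and
$$\beta_G=L_G=L_g=\mu=1,\qquad\gamma=\tfrac14,\qquad\tau=\tfrac12,\qquad\omega=\tfrac13,\qquad\nu=\tfrac34.$$
These values satisfy $(R_3)$, whose upper bound on $\alpha_k$ becomes $1$. The stopping tests of [1] are never met in either example.

**Example 4.1** Let $\mathcal H=C=\mathbb R$ and $f(x,y)=x(y-x)$. This bifunction is strongly monotone and satisfies $(R_2)$ with $c_1=c_2=\frac12$. Also $\operatorname{Sol}(C,f)=\{0\}$. For $\lambda>0$ put
$$G(x)=x-1-\lambda,\quad\xi_k=\frac{k+1}{k+2},\quad\gamma_k=\frac{1-\xi_k}{2},\quad t_k=\frac{\xi_k(1-\xi_k)}{4},\quad\alpha_k=\frac{t_k}{\lambda+t_k}.$$
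Then $(R_3)$ holds. If $x^k=1$, then $y^k=1-\xi_k$, the set $H_{x^k}$ is all of $\mathbb R$, and $h^k=1-t_k$. Hence
$$x^{k+1}=(1-\alpha_k)(1-t_k)+\alpha_k(1+\lambda)=1.$$
Starting from $x^0=1$, the iterates stay at $1$, although $x^*=0$. In this example $\delta_k/\alpha_k\to2\lambda$. So the limit $+\infty$ in $(R_4)$ cannot be replaced by any universal finite lower bound.

The next example has constant $\xi_k$ and $\gamma_k$, strictly inside the ranges in $(R_3)$. It shows that the upper bound on $\gamma_k$ in $(R_3)$ is itself too large.

**Example 4.2** Let $\mathcal H=\mathbb C\times\mathbb R$, viewed as $\mathbb R^3$, and $C=\mathbb C\times\{0\}$. For small $\xi>0$ put $\kappa=7\xi$ and
$$\varphi(\zeta,s)=\max\{\kappa|\zeta|-s,0\},\qquad\psi(\zeta,s)=\max\{\kappa|\zeta|-|s|,0\},$$
$$F(\zeta,s)=\Big(i\zeta-\frac{\psi(\zeta,s)\,\zeta}{\max\{1,|\zeta|^2\}},\ 0\Big),\qquad f(x,y)=\langle F(x),y-x\rangle+\varphi(y)-\varphi(x).$$

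The function $\varphi$ is convex. The map $F$ is locally Lipschitz, and its derivative has norm at most $1+\sqrt{1+\kappa^2}+\kappa\le3$ almost everywhere. Thus $f$ is continuous and Lipschitz-type continuous with $c_1=c_2=\frac32$. For every $y=(\zeta,s)$,
$$f(0,y)=\varphi(y)\ge0,\qquad f(y,0)=\psi(y)\min\{1,|\zeta|^2\}-\varphi(y)\le0.$$
For $\zeta\ne0$ and small $t>0$ we have $f((\zeta,0),(e^{-it}\zeta,0))=-t|\zeta|^2+O(t^2)<0$. Therefore $\operatorname{Sol}(C,f)=\{0\}$, and $(R_1)$ and $(R_2)$ hold.

Choose $\xi_k=\xi$, $\gamma_k=1-4\xi$ and $G(x)=x-(0,60\xi)$. We compute (2.2) at $x=(\zeta,60\xi)$, where $r=|\zeta|\in I:=[7.8,8.2]$. All error terms below are uniform in $r\in I$ as $\xi\to0$.

Write $\zeta=\ell(1+i\xi)n$ with $|n|=1$ and $\ell=r/\sqrt{1+\xi^2}$. Since $\kappa r<60\xi$, we have $F(x)=(i\zeta,0)$. The first program in (2.2) then gives
$$y=(\rho n,0),\qquad\rho=\ell(1+\xi^2)-7\xi^2,\qquad w=(i\zeta+\kappa n,-1),\qquad x-\xi w-y=(0,61\xi).$$
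Moreover,
$$F(y)=((i\rho-\kappa)n,0),\qquad\gamma_k\|x-y\|^2=(3600+r^2)\xi^2+O(\xi^3).$$
Because $r^2\ge60.84$, the half-space $H_x$ contains the plane $s=60\xi$ for small $\xi$. The point $x-\nu\xi F(y)$ lies in this plane, and the nonnegative function $\varphi$ vanishes there. This point is therefore the unconstrained minimizer of the second program, and it equals $z$. Hence $h=x-\frac\xi4F(y)=(\zeta',60\xi)$, where
$$\zeta'=\Big[\ell+\tfrac74\xi^2+i\xi\big(\ell-\tfrac\rho4\big)\Big]n,\qquad|\zeta'|^2=r^2+\tfrac7{16}\xi^2r(8-r)+O(\xi^4).$$

Fix $\xi$ small enough. The last formula shows that the continuous map $r\mapsto|\zeta'|$ sends $I$ into a compact subset of the interior of $I$. Step 2 produces the point $((1-\alpha_k)\zeta',60\xi)$. So for $\alpha_k=a/(k+1)$ with $a>0$ small enough, the annulus $\{(\zeta,60\xi):|\zeta|\in I\}$ is invariant under the iteration. All of $(R_1)$–$(R_3)$ hold, yet iterates that start in this annulus satisfy $\|x^k-x^*\|\ge7.8$ for every $k$.

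**Conclusions** Under the assumptions of [1] and the additional condition $(R_4)$, strong convergence follows from Lemma 2.1 and the single claim (3.4). Without $(R_4)$ the statement is false, even for a strongly monotone bifunction on the line. We do not claim that $(R_4)$ is necessary for each individual bifunction. In particular, Example 4.2 assumes quasimonotonicity only on the solution set, and we leave open whether constant parameters satisfying $(R_3)$ suffice when $f$ is quasimonotone on all of $\mathcal H$.
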